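# How Much Generalization Does Convergence Buy? Minimax Rates for Nonconvex Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine what the convergence of gradient descent (GD), on its own, implies about generalization. Consider an $L$-smooth loss with values in $[0,1]$. Suppose that GD, with a fixed initial point and step size $\eta\le 1/L$, comes within $\rho^t$ of the minimal training loss after $t$ steps on every dataset. For $1/(1+\eta L)\le\rho<1$, we prove that the dimension-free minimax expected excess risk with $n$ examples is**

$$\Theta(n^{-\alpha}),\qquad \alpha=\frac{2\log(1/\rho)}{\log(1/\rho)+2\log(1+\eta L)},$$

**with constants depending only on $\eta L$ and $\rho$. GD attains this rate without early stopping, and no learning algorithm improves on it. The upper bound comes from a new generalization inequality that uses stability at all block sizes. We then consider the Polyak–Łojasiewicz (PL) inequality, with $\eta=1/L$ and condition number $\kappa\ge7$. If it holds along the GD trajectory of every dataset, the worst-case sample complexity for small excess risk $\varepsilon$ is $(1/\varepsilon)^{\Theta(\kappa)}$. If it also holds in some neighborhood of the limit point, for every weighting of the data, then $O(\kappa/\varepsilon)$ examples suffice.**

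***Index Terms*—Learning theory, algorithmic stability, minimax lower bound, gradient descent, nonconvex learning**

## I. Introduction

Nonconvex models are usually trained by local search, and often the only thing we know about the landscape is that training works: the loss falls quickly to its minimum. Statistical learning theory asks whether the resulting model also performs well on new data. When the number of parameters exceeds the number of examples, parameter counting gives no answer, and one turns to algorithmic stability [2], [3].

Stability analysis suggests that fast convergence and good generalization go together. The Polyak–Łojasiewicz (PL) inequality gives linear convergence of gradient descent (GD). If it holds on the whole space with constant $\beta$, it also gives excess risk of order $1/(\beta n)$ in any dimension [4], [5]. Lei, Wang and Yuan [1] point out that this global assumption is strong. They suggest that the relevant condition is often a PL inequality along the optimization trajectory, and they bound the generalization gap by a PL-type ratio at a single point.

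Their ratio is that of a *neighboring* dataset, evaluated at the output for the *original* dataset. This point need not lie on the trajectory of the neighboring dataset, so convergence does not control the ratio. The question behind their work therefore remains. If GD converges quickly on every training set, how well does it generalize, and how well could any algorithm do?

We answer this question for smooth losses. Our contributions are as follows.

- We bound the expected generalization gap of a smooth loss by the stability of the algorithm at all block sizes (Theorem IV.1). The bound is quadratic in the replace-one stability, even when the training error is large.
- We show that linear convergence in expectation, at a rate $\rho\ge1/(1+\eta L)$, gives GD a gap of order $n^{-\alpha}$ at every iteration (Theorem IV.3). We assume smoothness and bounded gradient variance, and nothing else about the landscape.
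- We prove a matching lower bound for *all* learning algorithms (Theorem IV.5). It holds for a bounded loss in dimension $O(n^3)$ on which GD converges linearly, and satisfies a PL inequality at every iterate, for every dataset of every size.
- We derive the consequences in Table I. A PL inequality along all trajectories does imply generalization, but at a cost exponential in the condition number. The rate $1/n$ returns if the inequality holds near the limit point for all data weights.

**TABLE I:** Dimension-free minimax expected excess risk for $L$-smooth losses with values in $[0,1]$. Here $\eta=1/L$ and $\kappa=L/\beta$.

| Assumption on GD, for every dataset | Excess risk | Reference |
|---|---|---|
| Optimization error at most $\rho^t$, with $1/2\le\rho<1$ | $\Theta(n^{-\alpha})$ | Corollary IV.6 |
| Optimization error at most $(1+t)^{-a}$ | $\Theta((\log n)^{-a})$ | Corollary V.4 |
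| PL at every iterate, with $\kappa\ge7$ | $n^{-\Theta(1/\kappa)}$ | Corollary V.1 |
| Linear convergence, and PL near the limit for all data weights | $O(\kappa/n)$ | Theorem V.2 |

Section II discusses earlier work and Section III fixes the setting. Section IV states the main results and Section V applies them. All proofs are in Section VI, and Section VII concludes.

## II. Related Work

### A. Stability and Generalization

For Lipschitz losses, the classical bound on the gap is linear in the replace-one stability [2], [3]. For smooth nonnegative losses, the coefficient of the linear term can be controlled by the training error [6], [7]. Those bounds become quadratic near interpolation. Ours does not involve the training error.

Our proof telescopes over dyadic blocks of examples. We take this device from Bousquet, Klochkov and Zhivotovskiy [8], who used it to simplify and sharpen the tail bounds of Feldman and Vondrák [9]. We apply it to gradients, and we measure stability separately at each block size.

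### B. Stability Analysis of Gradient-based Methods

Hardt, Recht and Singer [3] treat nonconvex losses using decaying step sizes, with a bound that grows with the number of iterations. Fast rates are known under a global PL inequality [4], [5], including high-probability bounds for all empirical minimizers [10]. Other analyses use the weak convexity of wide networks [11], or the Hessian at a local minimizer together with a regularity assumption on how that minimizer is selected [12].

Three works are closer in spirit. Kale et al. [13] deduce learning guarantees from the convergence of population gradient flow, using a potential built from the flows at many initial points. We assume convergence from one point only. Liu et al. [14] combine trajectory length with Rademacher complexity for particular models. Chen, Jin and Yu [15] show that fast algorithms for convex problems cannot be very stable.

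Lower bounds for GD in stochastic convex optimization use losses that record the sample in the iterates [16]–[18]. We borrow that idea. Those bounds concern particular algorithms on problems that other algorithms can learn, whereas ours applies to every learner. We know of no earlier minimax rate for a class of problems defined by the convergence of GD.

## III. Background

Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $P$ on $\mathcal Z$, and let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a measurable loss. For a distribution $Q$, write
$$F_Q(w)=\mathbb E_{z\sim Q}f(w;z),\qquad \hat F_Q=\inf_wF_Q(w).$$
The population risk is $F=F_P$, and $F^*=\inf_w F(w)$. We identify a dataset with its empirical distribution, so $F_S$ is the empirical risk. The expected generalization gap of an algorithm $A$ is
$$\mathrm{gen}(A)=\mathbb E[F(A(S))-F_S(A(S))].$$
Since $\mathbb E\hat F_S\le F^*$,
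$$\mathbb E F(A(S))-F^*\le \mathrm{gen}(A)+\mathbb E[F_S(A(S))-\hat F_S].\tag{III.1}$$

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. One gradient step shows that such a function $g$ satisfies
$$\|\nabla g(w)\|^2\le2L\,(g(w)-\inf g).\tag{III.2}$$

**Assumption III.1.** Each $f(\cdot;z)$ is $L$-smooth. Both $|f(0;z)|$ and $\|\nabla f(0;z)\|^2$ are integrable, and $\mathbb E\|\nabla f(w;z)-\nabla F(w)\|^2\le\sigma^2$ for all $w$.

By (III.2), an $L$-smooth loss with values in $[0,1]$ is $\sqrt{2L}$-Lipschitz. It therefore satisfies Assumption III.1 with $\sigma^2=2L$.

**Definition III.2** (Block stability). Let $A$ be deterministic, with $\mathbb E\|A(S)\|^2<\infty$. For $m\ge1$, define $\gamma_m\ge 0$ by
$$\gamma_m^2=\max_{I\subset[n],\,|I|\le m}\mathbb E\big\|A(S)-\mathbb E[A(S)\mid z_i,\ i\notin I]\big\|^2 .$$
For each $I$, the expectation equals half the mean squared change in the output when the examples in $I$ are redrawn.

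**Definition III.3** (Convergent problems). Given $w_0$ and $\eta\in(0,1/L]$, GD computes
$$w_{t+1}=w_t-\eta\nabla F_S(w_t).\tag{GD}$$
A *problem* is a pair $(f,w_0)$, in any dimension, where $f$ is $L$-smooth with values in $[0,1]$. For $\rho\in(0,1)$, the class $\mathcal C(\eta,\rho)$ consists of the problems such that
$$F_S(w_t)-\hat F_S\le\rho^t\quad\text{for all }t\ge0\text{ and all datasets }S\text{ of all sizes.}\tag{III.3}$$

**Definition III.4** (Minimax risk). For a class $\mathcal C$ of problems, let
$$\mathfrak M_n(\mathcal C)=\sup_{(f,w_0)\in\mathcal C}\ \inf_A\ \sup_P\ \big(\mathbb EF(A(S))-F^*\big).$$
The learner $A$ may be randomized, knows the problem, and has unlimited computation.

Throughout, we use the notation
$$\lambda=1+\eta L,\qquad q=\sqrt\rho,\qquad\theta=\frac{\log(1/q)}{\log(\lambda/q)},\qquad\alpha=2\theta .$$
The condition $\rho\ge1/\lambda$ is equivalent to $\theta\le1/3$. For $\eta=1/L$ it reads $\rho\ge1/2$.

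## IV. Main Results

### A. A Generalization Bound from Block Stability

Our first result applies to any algorithm whose output is square integrable. For a randomized algorithm, it can be used conditionally on the internal randomness.

**Theorem IV.1.** *Under Assumption III.1,*
$$|\mathrm{gen}(A)|\le\frac{\sigma\gamma_n}{\sqrt n}+2L\sum_{k=0}^{\lceil\log_2n\rceil}2^{-k/2}\,\gamma_{2^k}^2 .\tag{IV.1}$$

**Remark IV.2** (When the bound is quadratic). The classical estimate is of order $\gamma_1$. In (IV.1), the only linear term carries a factor $n^{-1/2}$. If $\gamma_m\le\gamma\, m^{s}$ for all $m$, with a fixed $s<1/4$, the sum is $O(\gamma^2)$. The bound is thus useful when redrawing many examples does little more damage than redrawing one. Convergence forces exactly this behavior, because late iterations barely move the model.

### B. Generalization Bounds of Gradient Descent

**Theorem IV.3.** *Let Assumption III.1 hold, let $\eta\le1/L$ and $1/\lambda\le\rho<1$, and let $A(S)=w_T$. Suppose that*
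$$\mathbb E[F_S(w_t)-\hat F_S]\le\Delta\rho^t,\qquad0\le t\le T.\tag{IV.2}$$
*Put $R=\eta\sqrt{2L\Delta}/(1-q)$ and $\nu=\sigma/(LRn)$. Then*
$$|\mathrm{gen}(A)|\le LR^2\Big(165\,\nu^{\alpha}+3(\nu\sqrt n)^{1+\alpha/2}\Big).\tag{IV.3}$$
*In particular, if $f$ takes values in $[0,1]$ and $\Delta=1$, then*
$$\mathbb EF(w_T)-F^*\le336\Big(\frac{\eta L}{1-q}\Big)^2n^{-\alpha}+\rho^T.\tag{IV.4}$$

**Remark IV.4** (Comparison with replace-one stability). The bound (IV.3) depends on neither $T$ nor $d$. Its hypothesis concerns only the average training curve at the actual sample size.

For losses in $[0,1]$, the classical argument [3] gives
$$\mathbb EF(w_T)-F^*\le\frac{4\lambda^T}{n}+\mathbb E[F_S(w_T)-\hat F_S].\tag{IV.5}$$
Indeed, replacing one example moves $w_T$ by at most $2\sqrt{2L}\,\lambda^T/(Ln)$, and the loss is $\sqrt{2L}$-Lipschitz. With the best stopping time, (IV.5) has exponent $2\alpha/(2+\alpha)$. For GD run to convergence, our estimate of $\gamma_1$ combined with the classical bound has exponent $\alpha/2$. Both are smaller than $\alpha$.

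### C. A Matching Lower Bound for All Algorithms

**Theorem IV.5.** *There are universal constants $c,C>0$ with the following property. Let $\eta\le1/L$, $1/\lambda\le\rho<1$, $\xi\in(0,1]$ and $n\ge1$. Then there is a problem in $\mathcal C(\eta,\rho)$, with $d\le Cn^3$ and $|\mathcal Z|=4n$, such that:*

*(a) For every distribution $Q$ on $\mathcal Z$, all iterates of GD on $F_Q$ satisfy*
$$\|\nabla F_Q(w_t)\|^2\ge\frac{2(1-q)}{(1+\xi)\eta}\,\big(F_Q(w_t)-\hat F_Q\big).$$

*(b) For every learner $A$ using $n$ examples, there is a distribution $P$ with*
$$\mathbb EF(A(S))-F^*\ge c\,\xi^2(\eta L)^C\,n^{-\alpha}.$$

Letting $T\to\infty$ in (IV.4) and taking $\xi=1$ in Theorem IV.5 gives the minimax rate.

**Corollary IV.6.** *For $\eta\le1/L$, $1/\lambda\le\rho<1$ and all $n\ge1$,*
$$c\,(\eta L)^C\,n^{-\alpha}\ \le\ \mathfrak M_n(\mathcal C(\eta,\rho))\ \le\ 336\Big(\frac{\eta L}{1-q}\Big)^2n^{-\alpha}.$$

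**Remark IV.7** (Source of the exponent). One example perturbs the first step by about $1/n$. The perturbation can grow by a factor $\lambda$ per step, while the remaining length of the trajectory shrinks by a factor $q$ per step. The two meet at the scale $r\asymp n^{-\theta}$. On this scale a smooth loss can store an essentially arbitrary function of the sample, with amplitude $r^2\asymp n^{-\alpha}$. Theorem IV.5 carries out this storage while keeping GD convergent on all datasets. Theorem IV.1 shows that no larger amplitude is possible.

## V. Applications

### A. The PL Inequality Along the Trajectory

Let $\mathcal T(\eta,\beta)$ be the class of problems for which
$$\|\nabla F_S(w_t)\|^2\ge2\beta\,(F_S(w_t)-\hat F_S)\tag{V.1}$$
holds at every iterate of (GD), for every dataset. Write $\kappa=L/\beta$.

**Corollary V.1.** *(a) Let $\eta=1/L$, $\kappa\ge7$ and $\varepsilon\in(0,1)$. The least $n$ with $\mathfrak M_n(\mathcal T(\eta,\beta))\le\varepsilon$ satisfies*
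$$(c/\varepsilon)^{\kappa/16}\le n\le(2/\varepsilon)^{2\kappa},$$
*where $c>0$ is universal.*

*(b) Let $\kappa>2$ and $\zeta>0$. For every sufficiently small $\eta$, there are $c',C'>0$ such that, for all $n$,*
$$c'\,n^{-\frac2{\kappa+1}-\zeta}\le\mathfrak M_n(\mathcal T(\eta,\beta))\le C'\,n^{-\frac2{\kappa+1}+\zeta}.$$

Thus even a small constant accuracy can require a number of examples exponential in $\kappa$. Under a global PL inequality, the dependence on $\kappa$ is linear [5].

### B. The PL Inequality Near the Limit

The next result identifies an additional hypothesis that restores the fast rate. As we check in Section VI-D, for a problem in $\mathcal C(\eta,\rho)$, GD on $F_Q$ converges to a global minimizer $w_\infty(Q)$ for every finitely supported $Q$.

**Theorem V.2.** *Consider a problem in $\mathcal C(\eta,\rho)$, for any $\rho\in(0,1)$. Suppose that for every finitely supported $Q$, the inequality*
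$$\|\nabla F_Q(w)\|^2\ge2\beta\,(F_Q(w)-\hat F_Q)$$
*holds in some neighborhood of $w_\infty(Q)$. Then*
$$\mathbb EF(w_\infty(S))-F^*\le\frac{4L}{\beta n}.$$

**Remark V.3** (Comparison with [1]). The neighborhood may be arbitrarily small and may depend on $Q$. The minimizer need not be isolated. Theorem V.2 therefore supports the view in [1] that curvature near the output governs generalization. Corollary V.1 shows that a PL inequality on the trajectory cannot take its place. There is no conflict with the theorems of [1], which involve points off the trajectory.

### C. Sublinear Convergence

**Corollary V.4.** *Let $\eta=1/L$ and $a>0$. Let $\mathcal C_a$ be the class defined by (III.3) with $(1+t)^{-a}$ in place of $\rho^t$. For $n\ge2$,*
$$\mathfrak M_n(\mathcal C_a)\asymp(\log n)^{-a},$$
*with constants depending only on $a$.*

For example, the convergence rate $1/t$, familiar from convex optimization, guarantees by itself only an excess risk of order $1/\log n$.

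## VI. Proofs

For a random vector $X$, we write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### A. Proof of Theorem IV.1

Put $w=A(S)$ and $\phi_i=f(\cdot;z_i)-F$. For $B\subset[n]$, put $w^B=\mathbb E[w\mid z_j,\ j\notin B]$. Then
$$\mathrm{gen}(A)=-\frac1n\sum_{i=1}^n\mathbb E\phi_i(w).$$

Each $\phi_i$ is $2L$-smooth. Since $w^{\{i\}}$ is independent of $z_i$, both $\phi_i(w^{\{i\}})$ and $\nabla\phi_i(w^{\{i\}})$ have mean zero given the other examples. A Taylor expansion at $w^{\{i\}}$ therefore gives
$$\Big|\mathbb E\phi_i(w)-\mathbb E\big\langle\nabla\phi_i(w^{\{i\}}),w\big\rangle\Big|\le L\gamma_1^2.\tag{VI.1}$$

Let $K=\lceil\log_2n\rceil$. For $0\le k\le K$, partition $[n]$ into consecutive blocks of length $2^k$, the last possibly shorter. These partitions are nested. Let $B_k(i)$ be the block of level $k$ containing $i$. Then
$$\nabla\phi_i(w^{\{i\}})=\nabla\phi_i(w^{[n]})+\sum_{k=0}^{K-1}X_{i,k},\qquad X_{i,k}=\nabla\phi_i(w^{B_k(i)})-\nabla\phi_i(w^{B_{k+1}(i)}).$$

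Fix a block $B$ of level $k<K$, with parent $B'$. Conditionally on the examples outside $B$, the points $w^B$ and $w^{B'}$ are fixed. The vectors $X_{i,k}$, $i\in B$, are then independent and centered. A variance is at most the corresponding second moment, so smoothness and Jensen's inequality give
$$\mathbb E\|X_{i,k}\|^2\le L^2\,\mathbb E\|w^B-w^{B'}\|^2\le L^2\,\mathbb E\|w-w^{B'}\|^2\le L^2\gamma_{2^{k+1}}^2 .$$
By centering and the Cauchy–Schwarz inequality,
$$\Big|\mathbb E\Big\langle\sum_{i\in B}X_{i,k},w\Big\rangle\Big|=\Big|\mathbb E\Big\langle\sum_{i\in B}X_{i,k},w-w^B\Big\rangle\Big|\le L\sqrt{|B|}\;\gamma_{2^{k+1}}^2 .$$
There are at most $2n/2^k$ blocks of level $k$, so $\sum_B\sqrt{|B|}\le n\,2^{(1-k)/2}$. After division by $n$, level $k$ contributes at most $2L\,2^{-(k+1)/2}\gamma_{2^{k+1}}^2$.

Finally, $w^{[n]}$ is deterministic, so
$$\Big|\mathbb E\Big\langle\frac1n\sum_i\nabla\phi_i(w^{[n]}),w\Big\rangle\Big|=\Big|\mathbb E\Big\langle\frac1n\sum_i\nabla\phi_i(w^{[n]}),w-w^{[n]}\Big\rangle\Big|\le\frac{\sigma\gamma_n}{\sqrt n}.$$
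Adding these estimates to (VI.1) proves (IV.1). □

### B. Proof of Theorem IV.3

Fix $I\subset[n]$ with $|I|\le m$. Let $\bar w_t$ be the iterates of GD, started at $w_0$, on
$$\frac1n\sum_{i\notin I}f(\cdot;z_i)+\frac{|I|}nF .$$
This extends the comparison with the population trajectory used in [19]. The points $\bar w_t$ do not depend on the examples in $I$. By smoothness,
$$\|w_{t+1}-\bar w_{t+1}\|\le\lambda\|w_t-\bar w_t\|+\frac\eta n\Big\|\sum_{i\in I}\nabla\phi_i(\bar w_t)\Big\|.$$
The last term has $L^2$ norm at most $\eta\sigma\sqrt m/n$. Hence
$$\|w_t-\bar w_t\|_{L^2}\le a\lambda^t,\qquad a=\frac{\sigma\sqrt m}{Ln}.$$

For $t\le T$, inequalities (III.2) and (IV.2) give
$$\|w_T-w_t\|_{L^2}\le\sum_{s=t}^{T-1}\eta\sqrt{2L\Delta}\,q^s\le Rq^t.\tag{VI.2}$$
Conditional expectation is the best $L^2$ approximation by a function of the examples outside $I$. Comparing $w_T$ with $\bar w_{\min\{t,T\}}$, we obtain
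$$\gamma_m\le a\lambda^t+Rq^t\quad\text{for every integer }t\ge0.$$
Comparing it with $w_0$ also gives $\gamma_m\le R$.

If $a\ge R$, then $\gamma_m\le R\le a^\theta R^{1-\theta}$. If $0<a<R$, there is a real $t_*>0$ with
$$a\lambda^{t_*}=Rq^{t_*}=a^\theta R^{1-\theta},$$
and we take $t=\lceil t_*\rceil$. If $a=0$, we let $t\to\infty$. Since $\lambda\le2$, in all cases
$$\gamma_m\le3a^\theta R^{1-\theta}=3R\,(\nu\sqrt m)^\theta .$$

Insert this into (IV.1). The first term is at most $3LR^2(\nu\sqrt n)^{1+\theta}$. Since $\theta\le1/3$, the second is at most
$$18LR^2\nu^{2\theta}\sum_{k\ge0}2^{-k/6}\le165\,LR^2\nu^{\alpha}.$$
This proves (IV.3).

For losses in $[0,1]$, take $\sigma^2=2L$ and $\Delta=1$. Then $LR^2=2(\eta L/(1-q))^2$. Also $q\ge\lambda^{-1/2}\ge1-\eta L/2$, so $\nu=(1-q)/(\eta Ln)\le1/n$. Since $(1+\theta)/2\ge2\theta$, the bound (IV.4) follows from (IV.3) and (III.1). □

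### C. Proof of Theorem IV.5

By rescaling $w$, we may assume $L=1$, so $\eta\le1$. In this proof, $c$ and $C$ denote positive universal constants that may change from line to line.

Let $D=2n$ and $\mathcal Z=[D]\times\{-1,1\}$, and write $z=(j,y)$. For a distribution $Q$ on $\mathcal Z$, put
$$u_Q=D\,\mathbb E_Q[ye_j]\ \in\ \mathcal K:=\{u\in\mathbb R^D:\|u\|\le D\}.$$
A subscript $Q$ on a function indexed by $z$ denotes its mean under $Q$.

We start from a loss that rewards memorizing labels:
$$h_z(u)=-\frac{y\,u_j}{\sqrt{1+u_j^2}}-\frac1D\sum_{i=1}^D\frac1{\sqrt{1+u_i^2}} .$$
Its value, gradient and Hessian are bounded by $C$. Moreover,
$$h_Q(u)=-\frac1D\sum_{i=1}^D\frac{1+(u_Q)_i\,u_i}{\sqrt{1+u_i^2}},\tag{VI.3}$$
so $u_Q$ is a global minimizer of $h_Q$ by the Cauchy–Schwarz inequality.

The first two lemmas transfer this loss from the large ball $\mathcal K$ to a unit sphere, at a constant cost in smoothness. The embedding uses the random Fourier features of [20].

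**Lemma VI.1.** *For some $N\le CD^3$, there is a smooth map $\Phi$ from $\mathbb R^D$ to the unit sphere of $\mathbb R^{2N}$ with the following properties. Its first and second derivatives have operator norm at most $C$. Its Jacobian $J$ satisfies $J(u)^\top J(u)=\Sigma$ for a constant matrix $\Sigma\succeq I/2$. Finally,*
$$\|\Phi(u)-\Phi(u')\|\ge c\min\{1,\|u-u'\|\},\qquad u,u'\in\mathcal K.\tag{VI.4}$$

*Proof.* Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^D$. Define
$$\Phi(u)=N^{-1/2}\big(\cos\langle g_l,u\rangle,\ \sin\langle g_l,u\rangle\big)_{l\le N},\qquad k(u)=\frac1N\sum_l\cos\langle g_l,u\rangle .$$
Then $\Sigma=N^{-1}\sum_lg_lg_l^\top$ and $\|\Phi(u)-\Phi(u')\|^2=2(1-k(u-u'))$.

Chevet's inequality, and symmetrization followed by contraction [21], give respectively
$$\mathbb E\sup_{\|e\|=1}\Big(\sum_l\langle g_l,e\rangle^4\Big)^{1/4}\le(3N)^{1/4}+\sqrt D,$$
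$$\mathbb E\sup_{\|u\|\le2D}\big|k(u)-e^{-\|u\|^2/2}\big|\le8D\sqrt{D/N}.$$
Put $\tau=\sqrt3/49$, and let $N$ be a sufficiently large constant multiple of $D^3$. By Markov's inequality, some realization satisfies both
$$\frac1N\sum_l\langle g_l,e\rangle^4\le7^4\|e\|^4\quad\text{for all }e,\qquad\sup_{\|u\|\le2D}\big|k(u)-e^{-\|u\|^2/2}\big|\le\frac{\tau^2}8 .$$

The first inequality and Cauchy–Schwarz bound the two derivatives of $\Phi$. The second gives $1-k(u)\ge\tau^2/4$ for $\tau\le\|u\|\le2D$. Since $1-k(u)\le u^\top\Sigma u/2$, taking $\|u\|=\tau$ shows that $\Sigma\succeq I/2$. For $\|u\|\le\tau$, the inequality $1-\cos x\ge x^2/2-x^4/24$ yields
$$1-k(u)\ge\frac{\|u\|^2}4-\frac{7^4\|u\|^4}{24}\ge\frac{\|u\|^2}8 .$$
This proves (VI.4). □

We need the following dimension-free form of Whitney's extension theorem, due to Wells [22]; see also [23].

*Extension theorem.* Let $E$ be a subset of a Euclidean space. Suppose that a real function $h$ and a vector field $\Gamma$ on $E$ satisfy, for all $p,p'\in E$,
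$$h(p')-h(p)\le\tfrac12\langle\Gamma(p)+\Gamma(p'),p'-p\rangle+\tfrac M4\|p-p'\|^2-\tfrac1{4M}\|\Gamma(p)-\Gamma(p')\|^2 .$$
Then $h$ has an $M$-smooth extension to the whole space whose gradient equals $\Gamma$ on $E$.

In particular, the hypothesis holds with $M=5M_0$ if
$$|h(p')-h(p)-\langle\Gamma(p),p'-p\rangle|\le M_0\|p-p'\|^2,\qquad\|\Gamma(p)-\Gamma(p')\|\le M_0\|p-p'\|.\tag{VI.5}$$

**Lemma VI.2.** *There are $C$-smooth functions $H_z:\mathbb R^{2N}\to\mathbb R$, with $-C\le H_z\le0$ and $\|\nabla H_z\|\le C$ on the unit ball, and a map $\pi:\mathbb R^{2N}\to\mathcal K$, such that for all $Q$ and $v$,*
$$H_Q(v)-H_Q(\Phi(u_Q))\ge\tfrac12\big(h_Q(\pi(v))-h_Q(u_Q)\big)\ge0.\tag{VI.6}$$

*Proof.* At the point $\Phi(u)$, for $u\in\mathcal K$, prescribe the value $h_z(u)$ and the gradient
$$\Gamma_z(u)=J(u)\Sigma^{-1}\nabla h_z(u).$$
The field $\Gamma_z$ is bounded by $C$ and is $C$-Lipschitz in $u$. It satisfies $J(u)^\top\Gamma_z(u)=\nabla h_z(u)$. Taylor's formula for $h_z$ and $\Phi$, together with their boundedness, gives
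$$\big|h_z(u')-h_z(u)-\langle\Gamma_z(u),\Phi(u')-\Phi(u)\rangle\big|\le C\min\{1,\|u-u'\|^2\}.$$
By (VI.4), the conditions (VI.5) hold on $\Phi(\mathcal K)$ with $M_0=C$. Let $\tilde h_z$ be a $C$-smooth extension.

Let $\varrho(v)$ be the distance from $v$ to $\Phi(\mathcal K)$, and choose $\pi(v)$ so that $\Phi(\pi(v))$ is a nearest point. We smooth $\varrho^2$ by the method of Lasry and Lions [24]:
$$\Pi(v)=\sup_{v'}\big\{\varrho(v')^2-2\|v-v'\|^2\big\}.$$
Since $\varrho$ is $1$-Lipschitz, $\varrho^2\le\Pi\le2\varrho^2$. The function $\Pi+2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Also,
$$\Pi(v)-2\|v\|^2=\sup_{v'}\big\{\big(\varrho(v')^2-\|v'\|^2\big)-\|v'-2v\|^2\big\}$$
is concave, because the expression in braces is jointly concave in $(v,v')$. Hence $\Pi$ is $4$-smooth.

Fix $v$ and put $u=\pi(v)$. By (III.2),
$$\|\Gamma_Q(u)\|^2\le C\|\nabla h_Q(u)\|^2\le C\,(h_Q(u)-h_Q(u_Q)).$$
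Smoothness and Young's inequality now give, for a universal $C_1$,
$$\tilde h_Q(v)\ge h_Q(u)-\|\Gamma_Q(u)\|\varrho(v)-C\varrho(v)^2\ge h_Q(u_Q)+\tfrac12\big(h_Q(u)-h_Q(u_Q)\big)-C_1\varrho(v)^2 .$$

Set $H_z=\tilde h_z+C_1\Pi-C_2$. Then (VI.6) holds. The values and gradients of $\tilde h_z$ and $\Pi$ are bounded by $C$ at $\Phi(0)$, and hence on the unit ball by smoothness. A sufficiently large universal $C_2$ makes $H_z\le0$ there. □

Write $V_Q=H_Q(\Phi(u_Q))\in[-C,0]$. By (VI.6), this is the minimum of $H_Q$, so $\nabla H_Q(\Phi(u_Q))=0$.

**Step 1: The loss.** The parameter is $w=(s,x,v)\in\mathbb R\times\mathbb R^D\times\mathbb R^{2N}$. The coordinate $s$ is a clock. The first step of GD writes the sample into $x$, the second copies it into $v$ through $\Phi$, and the later steps enlarge $v$.

Put $b=(1-q)/\eta$. The assumption $\rho\ge1/\lambda$ gives
$$b\le\tfrac12,\qquad\rho\ge\tfrac12,\qquad q\ge e^{-\eta}.$$
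We also have
$$\theta\le\frac{\log(1/q)}{\log\lambda}\le\frac{2\eta b}{\eta/2}=4b.\tag{VI.7}$$

Let $\delta\in(0,1)$ be a small universal constant, fixed in Step 2. Let $\omega\in(0,1/4]$ be a number fixed in Step 4. Define
$$s_t=\frac{q^t}{2\sqrt b},\qquad\ell=\frac{\eta\sqrt b}8,\qquad r_0=\frac{\delta\eta\omega^2\ell}D,\qquad r=\omega r_0^\theta,\qquad r_1=3r-r_0 .$$
Then $s_0-s_1=4\ell$ and $s_1-s_2\ge2\ell$. Since $r_0\le\omega^2$ and $\theta\le1/3$, we have $r_0\le r\le1/4$. In particular, $2r\le r_1\le3r$.

Let $U$ be the even function with $U(0)=0$ and
$$U'(s)=b\max\{0,\min\{s,2s_0-s\}\},\qquad s\ge0 .$$
Thus $0\le U\le1/4$, and $U(s_t)=bs_t^2/2=\rho^t/8$.

Define $\psi(a)=\int_a^\infty g$, where $g$ is the continuous function
$$g(a)=\begin{cases}a/2,&0\le a\le r_0,\\ a-r_0/2,&r_0\le a\le r,\\ (r_1-a)/2,&r\le a\le r_1,\\ 0,&a\ge r_1.\end{cases}$$
Then $0\le\psi\le3r^2/2$.

Fix two smooth cutoffs with values in $[0,1]$. The first, $B$, equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The second, $\chi$, is nondecreasing, vanishes on $(-\infty,3/2]$ and equals $1$ on $[7/4,\infty)$. Define
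$$\begin{aligned}
I_z(s,x)&=-\delta\omega^2\ell^2\,B\Big(\frac{s-s_0}\ell\Big)\,y\sin\frac{x_j}\ell,\\
W(s,x,v)&=-\delta r_0^2\,B\Big(\frac{s-s_1}\ell\Big)\,B\Big(\frac{\|v\|}{r_0}\Big)\Big\langle\frac v{r_0},\Phi\Big(\frac x{r_0}\Big)\Big\rangle,\\
E_z(v)&=\delta r^2\,\chi\Big(\frac{\|v\|}r\Big)\,H_z\Big(\frac v{\|v\|}\Big),\qquad E_z(0)=0 .
\end{aligned}$$
The problem is
$$f(w;z)=\tfrac12+U(s)+I_z(s,x)+W(s,x,v)+\psi(\|v\|)+E_z(v),\qquad w_0=(s_0,0,0).$$
Its dimension is $1+D+2N\le Cn^3$.

**Step 2: Range and smoothness.** By Lemmas VI.1 and VI.2, and since $r_0\le\ell$, each of $I_z$, $W$ and $E_z$ is $C\delta$-smooth and bounded by $C\delta$. So $f$ takes values in $[0,1]$ when $\delta$ is small.

Almost everywhere, the Hessian of $\psi(\|v\|)$ has eigenvalues $-g'(a)$ and $-g(a)/a$, where $a=\|v\|$. Its norm is at most $1$. For $a<r_0$ and for $a>3r/2$, its norm is at most $1/2$. Also $|U''|\le1/2$. We consider two regions.

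- If $\|v\|<r_0$, the Hessian of $U+\psi$ has norm at most $1/2$, and the other terms add at most $C\delta$.
- If $\|v\|>r_0$, then $W=0$, so the Hessian of $f$ is block diagonal. The $(s,x)$ block has norm at most $1/2+C\delta$. For $a<3r/2$ we have $E_z=0$, so the $v$ block has norm at most $1$. For $a>3r/2$ its norm is at most $1/2+C\delta$.

Fix $\delta$ small enough that all these bounds are at most $1$, and that $\delta|V_Q|\le1/2$ for all $Q$. Then $\nabla f$ is Lipschitz, and its derivative has norm at most $1$ almost everywhere. Hence $f$ is $1$-smooth.

**Step 3: The global minimum.** Wherever $I_z$ or $W$ is nonzero, we have $s\ge s_2$, and so $U(s)\ge\rho^2/8\ge1/32$. On the other hand, $|I_z|+|W|\le2\ell^2\le1/32$. Therefore $U+I_z+W\ge0$ everywhere.

Let $\hat v=v/\|v\|$, with $\hat v$ a fixed unit vector when $v=0$. Since $\psi\ge0$, $\chi\le1$ and $H_Q(\hat v)\le0$,
$$F_Q(w)\ge\tfrac12+\delta r^2H_Q(\hat v)\ge\tfrac12+\delta r^2V_Q .$$
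Equality holds at $(0,0,r_1\Phi(u_Q))$. Thus $\hat F_Q=\frac12+\delta r^2V_Q$, and (VI.6) gives
$$F_Q(w)-\hat F_Q\ge\frac{\delta r^2}2\big(h_Q(\pi(\hat v))-h_Q(u_Q)\big)\quad\text{for all }w.\tag{VI.8}$$

**Step 4: The trajectory.** Fix any $Q$. At $w_0$, only $U$ and $I_Q$ have nonzero gradients. The gradient of $I_Q$ is $-\delta\omega^2\ell\,u_Q/D$ in $x$, and zero in $s$. Hence
$$w_1=(s_1,\ r_0u_Q,\ 0).$$
At $w_1$, only $U$ and $W$ have nonzero gradients. The gradient of $W$ is $-\delta r_0\Phi(u_Q)$ in $v$, and zero in $(s,x)$. Hence
$$w_2=(s_2,\ r_0u_Q,\ a_2\Phi(u_Q)),\qquad a_2=\delta\eta r_0 .$$

From then on, $I_Q$ and $W$ vanish near the iterates. Because $\nabla H_Q(\Phi(u_Q))=0$, the gradient in $v$ stays parallel to $\Phi(u_Q)$. So for $t\ge2$,
$$w_t=(s_t,\ r_0u_Q,\ a_t\Phi(u_Q)),\qquad a_{t+1}=a_t+\eta g_Q(a_t),$$
where
$$g_Q(a)=g(a)-\delta rV_Q\,\chi'(a/r)\ge g(a)\ge0 .$$
The function $g_Q$ is $1$-Lipschitz by Step 2, and it vanishes at $r_1$. Therefore $a_t$ is nondecreasing and never exceeds $r_1$.

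Let $T$ be the first time that $a_t\ge7r/4$. There are three phases before $T$.

- While $a_t<r_0$, each step multiplies $a_t$ by at least $1+\eta/2$.
- While $r_0\le a_t<r$, each step multiplies $a_t-r_0/2$ by at least $\lambda$. This quantity starts at no less than $r_0/2$.
- While $r\le a_t<7r/4$, each step increases $a_t$ by at least $\eta r/8$.

Counting the steps gives
$$T\le\frac{\log(r/r_0)}{\log\lambda}+\frac{C_0}\eta\log\frac2\eta ,$$
where $C_0$ is universal and, in particular, does not depend on $\omega$.

We have $\log(1/q)/\log\lambda=\theta/(1-\theta)$ and $q\ge e^{-\eta}$. Together with $r=\omega r_0^\theta$, these give
$$q^T\ge\Big(\frac\eta2\Big)^{C_0}\Big(\frac{r_0}r\Big)^{\theta/(1-\theta)}\ge\Big(\frac\eta2\Big)^{C_0}r_0^\theta=\Big(\frac\eta2\Big)^{C_0}\frac r\omega .$$
Choose $\omega=\frac14\sqrt\xi\,(\eta/2)^{C_0}$. Then
$$2r^2\le\frac{\xi\rho^T}8.\tag{VI.9}$$

The terms $I_Q$ and $W$ are zero at every iterate. Writing $v_t$ for the last block of $w_t$, we get
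$$F_Q(w_t)-\hat F_Q=\frac{\rho^t}8+e_t,\qquad e_t=\psi(\|v_t\|)+E_Q(v_t)-\delta r^2V_Q\le2r^2 .$$
For $t\le T$, (VI.9) gives $e_t\le\xi\rho^t/8$. For $t\ge T$, we have $e_t=(r_1-a_t)^2/4$, and each step multiplies $r_1-a_t$ by $1-\eta/2\le q$. So $e_t\le\xi\rho^t/8$ for all $t$.

It follows that
$$F_Q(w_t)-\hat F_Q\le\frac{(1+\xi)\rho^t}8\le\rho^t,\qquad\|\nabla F_Q(w_t)\|^2\ge b^2s_t^2=2b\,\frac{\rho^t}8 .$$
The problem therefore belongs to $\mathcal C(\eta,\rho)$ and satisfies part (a).

**Step 5: No learner does better.** For $Y\in\{-1,1\}^D$, let $P_Y$ be the law of $(j,Y_j)$ with $j$ uniform on $[D]$. Then $u_{P_Y}=Y$, and (VI.3) gives
$$h_{P_Y}(u)-h_{P_Y}(Y)\ge\frac{\sqrt2-1}D\,\#\{i:Y_iu_i\le0\}.$$

Draw $Y$ uniformly. Condition on the sample and on the learner's randomness. This fixes the output, and hence the point $\pi(\hat v)$ in (VI.8). At least $D/2$ coordinates of $Y$ are unobserved, and they remain independent uniform signs. By (VI.8), the excess risk averaged over $Y$ is at least $\delta r^2(\sqrt2-1)/8$. Some $P_Y$ attains at least this average.

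Finally,
$$r^2=\omega^2\Big(\frac{\delta\eta^2\omega^2}{16}\Big)^{2\theta}b^\theta\,n^{-2\theta}\ge c\,\xi^2\eta^C\,n^{-\alpha}.$$
Here we used $2\theta\le1$ and, by (VI.7), $b^\theta\ge b^{4b}\ge e^{-4/e}$. This proves part (b). □

### D. Proofs for Section V

*Proof of Corollary V.1.* Smoothness and (V.1) give
$$F_S(w_{t+1})-\hat F_S\le\rho_+\,(F_S(w_t)-\hat F_S),\qquad\rho_+=1-\eta\beta(2-\eta L).$$
The initial optimization error is at most $1$, so $\mathcal T(\eta,\beta)\subset\mathcal C(\eta,\rho_+)$.

Conversely, put $\rho_-=(1-(1+\xi)\eta\beta)^2$. If $\rho_-\ge1/\lambda$, the problem of Theorem IV.5 with $\rho=\rho_-$ belongs to $\mathcal T(\eta,\beta)$.

For (a), we have $\rho_+=1-1/\kappa$. By (IV.5), it suffices to take
$$T=\lceil\kappa\log(2/\varepsilon)\rceil,\qquad n=\lceil2^{T+3}/\varepsilon\rceil\le(2/\varepsilon)^{2\kappa}.$$
For the lower bound, take $\xi=1$. Then $\rho_-=(1-2/\kappa)^2\ge1/2$, and (VI.7) gives $\alpha\le16/\kappa$. Thus $\mathfrak M_n\ge cn^{-16/\kappa}$.

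For (b), since $\kappa>2$, both $\rho_+$ and $\rho_-$ are at least $1/\lambda$ when $\xi$ and $\eta$ are small. As $\eta\to0$, their exponents $\alpha$ tend to
$$\frac2{\kappa+1}\qquad\text{and}\qquad\frac{2(1+\xi)}{\kappa+1+\xi},$$
respectively. Choose $\xi$ and then $\eta$ small, and apply Theorems IV.3 and IV.5. □

*Proof of Theorem V.2.* On a fixed finite support, each iterate $w_t$ and the value $\hat F_Q$ are continuous in the weights of $Q$. So (III.3) extends from rational weights to all weights. As in (VI.2), the iterates converge uniformly in $Q$. Their limit $w_\infty(Q)$ is therefore a global minimizer that depends continuously on the weights.

Let $S'$ be obtained from $S$ by replacing $z_i$ with $z_i'$. Define
$$\phi=\frac{f(\cdot;z_i')-f(\cdot;z_i)}n,\qquad F_\tau=F_S+\tau\phi,\qquad\tau\in[0,1].$$
Let $p_\tau$ be the limit of GD on $F_\tau$. Put $V(\tau)=F_\tau(p_\tau)$ and $e(\tau)=\phi(p_\tau)$. The function $e$ is continuous, and optimality gives
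$$h\,e(\tau+h)\le V(\tau+h)-V(\tau)\le h\,e(\tau).$$
Hence $V'=e$.

Fix $\tau<1$, and put $\bar e(h)=h^{-1}\int_0^he(\tau+u)\,du$. For small $h>0$, the point $p_{\tau+h}$ lies in the neighborhood of $p_\tau$ where the PL inequality holds. Moreover, $\nabla F_\tau(p_{\tau+h})=-h\nabla\phi(p_{\tau+h})$, and $\|\nabla\phi\|^2\le8L/n^2$. Therefore
$$h\big(\bar e(h)-e(\tau+h)\big)=F_\tau(p_{\tau+h})-V(\tau)\le Mh^2,\qquad M=\frac{4L}{\beta n^2}.$$
It follows that $\bar e'(h)=(e(\tau+h)-\bar e(h))/h\ge-M$ for small $h$. Since $\bar e(0+)=e(\tau)$,
$$e(\tau+h)\ge\bar e(h)-Mh\ge e(\tau)-2Mh .$$
Thus the continuous function $e$ has lower right Dini derivative at least $-2M$ at every point of $[0,1)$. Consequently $e(0)-e(1)\le2M$.

Now let $z_i'$ be an independent copy of $z_i$. By exchangeability,
$$n\,\mathbb E[e(0)-e(1)]=2\,\mathbb E\big[F(w_\infty(S))-f(w_\infty(S);z_i)\big].$$
Averaging over $i$ bounds the generalization gap by $nM$. The optimization error is zero, so (III.1) completes the proof. □

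*Proof of Corollary V.4.* The upper bound follows from (IV.5) with $T=\lfloor\frac12\log_2n\rfloor$.

For the lower bound, put
$$\tau=1+\log_2n,\qquad\rho=e^{-1/\tau},\qquad\Delta=\tau^{-a}\inf_{x\ge0}\frac{e^x}{(1+x)^a}.$$
Then $\rho\ge1/2$ and $0<\Delta\le1$. Also $\Delta\rho^t\le(\tau+t)^{-a}\le(1+t)^{-a}$.

Take the problem of Theorem IV.5 with this $\rho$ and $\xi=1$. Replace it by the loss $\Delta f(w/\sqrt\Delta;z)$ with initial point $\sqrt\Delta\,w_0$. This preserves $L$-smoothness and multiplies all optimization errors and excess risks by $\Delta$. The new problem lies in $\mathcal C_a$. Since $\alpha\le1/(\tau\log2)$, we have $n^{-\alpha}\ge1/e$. Its minimax risk is therefore at least $c\Delta/e\asymp(\log n)^{-a}$. □

## VII. Conclusion

For bounded smooth losses, linear convergence of GD on all training sets implies generalization in every dimension. When $\rho\ge1/(1+\eta L)$, the minimax rate is $n^{-\alpha}$, and GD itself attains it. The exponent is small when convergence is slow. As a result, a PL inequality along the trajectory is statistically much weaker than one that holds near the limit point for all data weights.

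Several questions remain open. We have not determined the exponent for $\rho<1/(1+\eta L)$. For the trajectory PL class at a fixed step size, our upper and lower exponents differ by a constant factor, and they meet only as $\eta\to0$. The hard losses have no uniform bound on their third derivatives, so stronger smoothness may change the rate. Finally, our bounds are in expectation and concern full-batch GD. Theorem IV.1 offers a starting point for other training algorithms.
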